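# A Short Proof of the Hypothesis Size Lower Bound for Learning Discrete Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Assuming that one-way functions exist, Servedio exhibited a class of distributions that is efficiently learnable from $O(\log(1/\epsilon)/\epsilon^2)$ examples, but only with hypotheses of size essentially $\Omega(1/\epsilon^{1/2})$. We derive both halves of this theorem from one elementary inequality about memorizing a sample. Memorizing draws from the target gives the learning algorithm, and memorizing draws from the hypothesis gives the lower bound. The proof estimates no probabilities and treats generators and evaluators together. For the same class it gives the sharper bounds $O(1/\epsilon^2)$ on sample complexity and $\Omega(1/\epsilon)$ on hypothesis size. The latter exponent is optimal.

## 1 Introduction

In the model of Kearns, Mansour, Ron, Rubinfeld, Schapire and Sellie [6], a learner sees independent draws from an unknown distribution and must output a circuit that approximates it. This paper concerns the size of that circuit when the learner runs in polynomial time.

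### 1.1 Background

For PAC learning of Boolean functions, boosting shows that hypothesis size need only grow polylogarithmically in $1/\epsilon$ [9]. This is a strong converse to Occam's Razor. Kearns et al. conjectured that the converse fails for distributions. Naor [7] proved that it fails, and Servedio [10, Theorem 13] later did so independently with a slightly different construction.

Servedio's distributions attach a pseudorandom label to a random index. His lower bound has four steps:

1. Two constrained optimizations show that a good hypothesis has nearly the right probability at every heavy point.
2. These probabilities are estimated by sampling, using Chernoff bounds.
3. Small hypotheses are counted according to their true probabilities, and a further claim transfers the conclusion to the estimates.
4. The argument is adapted from generators to evaluators.

The upper bound is a separate calculation.

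### 1.2 Contributions

We replace the control of individual probabilities by a bound on average error. Draw from any distribution and record the first label seen with each index. Lemma 2 says that the error of this table is at most the KL-divergence from the target, plus the number of entries divided by the number of draws.

This removes steps 1 and 2. Once the coins are fixed, a hypothesis determines a single table, so we count tables directly and step 3 needs no transfer. Either kind of hypothesis can supply the draws, which removes step 4. The same lemma proves the upper bound. The exponent improves because pointwise control is available only at the roughly $\epsilon^{-1/2}$ points of weight above $\epsilon$, whereas an average bound also reaches lighter points.

The distribution class, the form of the learner's hypothesis, and the plan of distinguishing two oracles by counting small circuits are Servedio's. Pseudorandom functions were already used in this model in [6], and the incompressibility of pseudorandom strings goes back to Yao [11]. Lemma 2 combines rejection sampling with the textbook proof that relative entropy is nonnegative [2]. When the draws come from the target, it reduces to a standard bound on missing mass; see Berend and Kontorovich [1]. Palmer and Goldberg [8] give a related passage from KL approximation to classification.

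Naor's abstract describes a hypothesis size proportional to the accuracy parameter rather than to its logarithm, so no priority is claimed for the linear rate. The full text of [7] was not available to us, and the step-by-step comparison above is with [10].

## 2 Preliminaries

Write $D[x]$ for the probability of $x$ under $D$, and let
$$KL(D\|H)=\sum_x D[x]\log_2\frac{D[x]}{H[x]}\ \ge 0 .$$
A *generator* for $H$ is a circuit that maps uniform random bits to a draw from $H$. An *evaluator* for $H$ is a circuit that maps $x$ to $H[x]$, written in binary. Either one is *$\epsilon$-good* for $D$ if $KL(D\|H)\le\epsilon$.

An *efficient learner* for a class receives $\epsilon\in(0,1]$ and independent draws from any member $D$ of the class. It runs in time $\mathrm{poly}(n,1/\epsilon)$, and its output is $\epsilon$-good for $D$ with probability at least $9/10$. The *size* of a circuit is the bit length of its description, so fewer than $2^{k+1}$ circuits have size at most $k$. A learner's *sample complexity* $m(n,\epsilon)$ and *hypothesis size* $h(n,\epsilon)$ are the most draws it ever makes and the largest size it ever outputs.

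As in [10], the class is built from the following standard object.

**Fact 1** ([4, 5]) *If one-way functions exist, there are functions $f_s:\{0,1\}^n\to\{0,1\}$, for $s\in\{0,1\}^n$, such that $f_s(x)$ is computable from $(s,x)$ in polynomial time and every probabilistic polynomial-time oracle machine $B$ satisfies*
$$\bigl|\Pr_s[B^{f_s}(1^n)=1]-\Pr_g[B^g(1^n)=1]\bigr|=n^{-\omega(1)} .$$
*Here $s$ is a uniform seed and $g:\{0,1\}^n\to\{0,1\}$ is a uniformly random function.*

## 3 A Bound on the Error of Memorization

We view a string in $\{0,1\}^{n+1}$ as a pair $(j,b)$, with *index* $j\in\{0,\dots,2^n-1\}$ and *label* $b\in\{0,1\}$. Fix a set $S$ of indices. The *table* $y$ of a sequence of pairs records, for each $j\in S$, the label $y_j$ of the first pair with index $j$. If there is no such pair then $y_j$ is blank, and a blank equals neither bit.

**Lemma 2** *Let $w$ be a distribution on indices, let $g$ be a Boolean function on indices, and let $D_g$ be the distribution of $(j,g(j))$ for $j$ drawn from $w$. If $y$ is the table of $T$ independent draws from any distribution $H$ on pairs, then*
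$$\sum_{j\in S}w_j\Pr[y_j\ne g(j)]\ \le\ KL(D_g\|H)+\frac{|S|}{T}.$$

**Proof:** We sum only over indices with $w_j>0$. Put $a_j=H[j,g(j)]$ and $q_j=H[j,0]+H[j,1]$. We may assume $a_j>0$, since otherwise the divergence is infinite. Let $r_j=q_j+1/T$ for $j\in S$ and $r_j=q_j$ for other $j$. Then $r_j\ge a_j$ and $\sum_j r_j\le 1+|S|/T$.

Since $(1-q)^T\le e^{-qT}\le 1/(1+qT)$, each $j\in S$ satisfies
$$\Pr[y_j=g(j)]=\frac{a_j}{q_j}\bigl(1-(1-q_j)^T\bigr)\ge\frac{a_j}{r_j}.$$
Using $1-1/x\le\ln x\le x-1$, the sum in the lemma is therefore at most
$$\sum_j w_j\Bigl(1-\frac{a_j}{r_j}\Bigr)\ \le\ \sum_j w_j\ln\frac{w_j}{a_j}+\sum_j w_j\ln\frac{r_j}{w_j}\ \le\ KL(D_g\|H)+\sum_j(r_j-w_j).$$
The last sum is at most $|S|/T$. ■

Either representation of $H$ lets us sample this table exactly, in time polynomial in $n$, $|S|$, $T$ and the circuit size. A generator is simply run $T$ times. An evaluator gives the $2|S|$ probabilities $H[j,b]$ with $j\in S$ as finite binary fractions. For each draw, fair coins select one of these pairs with its listed probability. With the remaining probability they select "index outside $S$", which leaves the table unchanged. If a description is malformed, or the listed numbers sum to more than 1, we return the all-blank table.

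## 4 No Strong Converse to Occam's Razor

From now on $w$ is Servedio's weighting. For $1\le i\le n$, *block $i$* consists of the $2^{i-1}$ indices $j$ with $2^{i-1}\le j+1<2^i$. To draw from $w$, choose block $i<n$ with probability $2^{-i}$, or block $n$ with probability $2^{1-n}$, and then choose a uniform index in that block. The class is
$$\mathcal{PF}_{n+1}=\{D_{f_s}: s\in\{0,1\}^n\},$$
and this description gives it polynomial-size generators.

For $1\le N<2^n$ we have
$$w_j\ge\frac1{2N^2}\ \text{ for all } j<N,\qquad\text{and}\qquad \sum_{j\ge N}w_j\le\frac2N. \tag{1}$$
Indeed, let $2^{i-1}\le N<2^i$. Each index in blocks $1,\dots,i$ has weight at least $2^{1-2i}$, and blocks $i,\dots,n$ have total weight $2^{1-i}$. The second bound in (1) also holds trivially for $N\ge 2^n$.

### 4.1 The Main Theorem

Call a rational sequence $\epsilon(n)>0$ *admissible* if it is computable in time $\mathrm{poly}(n)$, tends to 0, and satisfies $1/\epsilon(n)\le\mathrm{poly}(n)$.

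**Theorem 3** *Suppose that one-way functions exist. The following hold both for generators and for evaluators.*

1. *$\mathcal{PF}_{n+1}$ has an efficient learner with sample complexity $O(1/\epsilon^2)$ and hypothesis size $\mathrm{poly}(n)/\epsilon$.*
2. *For every efficient learner for $\mathcal{PF}_{n+1}$ and every admissible $\epsilon=\epsilon(n)$, we have $h(n,\epsilon)>1/(256\epsilon)$ for all sufficiently large $n$.*

The lower bound proved in [10] excludes $h(n,\epsilon)\le n^d/\epsilon^{1/2-c}$ for all constants $d\ge0$ and $c>0$. Part (2) excludes even $h(n,\epsilon)\le n^d/\epsilon^{1-c}$: take $\epsilon=n^{-\ell}$ for an integer $\ell>d/c$. So Theorem 3 contains Theorem 13 of [10].

**Proof:** In both parts $S$ is the set of indices below a threshold $N$.

For part (1), let $N=\lceil30/\epsilon\rceil$ and form the table $y$ of $N^2$ draws from the target. The hypothesis draws $j$ from $w$ and labels it $y_j$, using a fair coin if the table holds no label for $j$. A generator or evaluator of size $\mathrm{poly}(n)/\epsilon$ is obtained by wiring in the table.

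Every recorded label is correct, so the divergence from the target equals the total weight of the indices with no recorded label. By Lemma 2 with $H$ equal to the target, and by (1), this weight has expectation at most $1/N+2/N\le\epsilon/10$. Markov's inequality proves part (1).

For part (2), let $A$ be an efficient learner, and set
$$k=\lfloor 1/(256\epsilon)\rfloor,\qquad N=8k,\qquad T=32N^2 .$$
Take $n$ large enough that $1\le N<2^n$. Both $\epsilon$ and $N/T$ are then at most $1/(32N)$. The following test has an oracle for $g:\{0,1\}^n\to\{0,1\}$ and runs in time $\mathrm{poly}(n)$.

**Algorithm B:**

1. Run $A$ with accuracy $\epsilon$, using the oracle to supply draws from $D_g$. Output 0 if $A$ exceeds its time bound or returns a description longer than $k$ bits.
2. With fresh coins, form the table $y$ of $T$ draws from the hypothesis. Output 1 if $y_j=g(j)$ for at least $6k$ of the $8k$ indices in $S$, and output 0 otherwise.

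#### 4.1.1 The test with a pseudorandom oracle

Suppose that $h(n,\epsilon)\le k$ and $g=f_s$. With probability at least $9/10$, step 2 receives an $\epsilon$-good hypothesis. For any such hypothesis, Lemma 2 and (1) bound the expected number of $j\in S$ with $y_j\ne g(j)$ by
$$2N^2\,(\epsilon+N/T)\le N/8=k .$$
By Markov's inequality this number is at most $2k$ with probability at least $1/2$. Hence $B$ outputs 1 with probability at least $9/20$.

#### 4.1.2 The test with a truly random oracle

Let $g$ be uniformly random, and fix in advance the coins of step 2, which are independent of $g$. Each description of at most $k$ bits now determines one table. Whatever $A$ does, $y$ therefore belongs to a list of fewer than $2^{k+1}$ tables that does not depend on $g$.

For a fixed table, the number $X$ of agreements with $g$ is a sum of at most $8k$ independent fair bits. So $\mathbf E[3^X]\le2^{8k}$, and Markov's inequality gives $\Pr[X\ge6k]\le2^{8k}/3^{6k}$. Summing over the list, $B$ outputs 1 with probability at most
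$$2^{k+1}\cdot\frac{2^{8k}}{3^{6k}}=2\Bigl(\frac{512}{729}\Bigr)^k=o(1).$$

#### 4.1.3 Conclusion of the proof

If $h(n,\epsilon)\le k$ for infinitely many $n$, then $B$ has advantage at least $9/20-o(1)$ on those $n$, contrary to Fact 1. Thus $h(n,\epsilon)\ge k+1>1/(256\epsilon)$ for all sufficiently large $n$. ■

## 5 Discussion

The two parts of Theorem 3 have the same exponent of $1/\epsilon$ in the hypothesis size. In this respect no efficient learner improves on a lookup table, although every target is described by an $n$-bit seed. Some relation between $\epsilon$ and $n$ is necessary in part (2), as it is in [10]: when $\epsilon\le2^{-n}$, an efficient learner has time to try every seed.

Lemma 2 holds for any weighting. Appendix A, which is not needed for Theorem 3, applies it to the other computational lower bound of [10].

## A Computational Sample Complexity

We use a standard fact [3, Sections 2.5 and 3.4]. If length-preserving one-way permutations exist, then there are such a permutation $f$ and a polynomial-time length-preserving map $PRG$ for which $(f^n(s),PRG(s))$ and $(f^n(s),u)$ are polynomial-time indistinguishable. Here $s,u\in\{0,1\}^n$ are independent and uniform, and $f^n$ is the $n$th iterate of $f$.

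A member of Servedio's class $\mathcal{CSC}_{2n+1}$ is specified by a seed $s$. It chooses $i\in\{1,\dots,n\}$ with the block probabilities of Section 4, and outputs the index $(f^n(s),1^i0^{n-i})$ with label $PRG(s)_i$. The next bound sharpens the $\Omega(1/\epsilon^{1-c})$ of [10, Theorem 10(3)].

**Proposition 4** *Every efficient learner for $\mathcal{CSC}_{2n+1}$, with a generator or an evaluator, has $m(n,\epsilon)>1/(400\epsilon)$ for every admissible $\epsilon$ and all sufficiently large $n$.*

**Proof:** Suppose the bound fails for infinitely many $n$. For large such $n$, choose $i<n$ with $20\epsilon\le2^{-i}<40\epsilon$. Given $f^n(s)$ and every bit of $PRG(s)$ except the $i$th, simulate the learner up to its time bound, giving up if the $i$th index is drawn. Then form the table of $\lceil1/\epsilon\rceil$ draws from its hypothesis, with $S$ consisting of that index alone. Use the single entry to predict the missing bit.

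In a true run, the $i$th index is drawn with probability at most $m(n,\epsilon)2^{-i}\le1/10$, and the hypothesis fails to be good with probability at most $1/10$. For a good hypothesis, Lemma 2 shows that the entry is wrong or blank with probability at most $2\epsilon/2^{-i}\le1/10$. So the prediction is correct with probability at least $7/10$. With $u$ in place of $PRG(s)$ it is correct with probability at most $1/2$, which contradicts indistinguishability. ■
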